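# On the Pointwise Limits of Convex Functions and of Their Conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of closed convex functions may converge pointwise to $f$ while the conjugates converge pointwise to a function $g\ne f^*$. We ask which pairs $(f,g)$ of closed convex functions occur. In finite dimension we give the complete answer. It consists of Young's inequality, the exclusion of three positions of the domains and, for pairs that we call locked, an inequality for random vectors subject to two martingale constraints. Already in $R^4$, no bound on the number of values of these vectors is permissible. In an infinite-dimensional reflexive space the martingale condition disappears, provided the domains are relatively open in closed affine subspaces of finite codimension. In particular, Young's inequality is then the only restriction on finite-valued pairs. The openness assumption cannot be dropped.

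## 1. Introduction

Let $f_\nu$ be closed convex functions on a real reflexive Banach space $E$. The functions $f_\nu$ describe a sequence of minimization problems, and the numbers $-f_\nu^*(y)$ are the optimal values of their linear perturbations. Suppose that both converge:

$$f_\nu(x)\to f(x)\quad(x\in E),\qquad f_\nu^*(y)\to g(y)\quad (y\in E^*),$$

with $f$ and $g$ closed. We then call $(f,g)$ a *limit pair*. Every limit pair is a *Young pair*, that is,

$$f(x)+g(y)\ge\langle x,y\rangle\qquad\text{for all }x,y. \tag{1.1}$$

What else must $f$ and $g$ have in common?

Salinetti and Wets [1, Section 4] showed that under equi-lower semicontinuity of both sequences, pointwise convergence to $f$ is equivalent to pointwise convergence of the conjugates to $f^*$. Their argument passes through $\tau$-convergence, or Mosco convergence of epigraphs, for which conjugation is bicontinuous [2, 3]. Later work extended equi-semicontinuity [4] and studied the continuity of conjugation for other convergences and spaces [5–7].

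In $R^n$ it is known that $g=f^*$ when both domains have interior points [8, Theorems 7.17 and 11.34]. It is also known that $g\ne f^*$ can happen. Pinelis [9, Example 7] used the functions $\nu|x_2+\nu x_1|$ on $R^2$ to correct [1, Lemma 2(iii)], and both of their limits are the indicator of the origin. In infinite dimension, oscillating quadratic integrals give the familiar gap between arithmetic and harmonic means; see [10]. We know of no earlier description of the pairs that occur.

Theorem 2 describes all limit pairs in finite dimension. Its substantial case is that of locked pairs, for which Theorem 1 shows that the two limits must be restrictions of a single conjugate pair, and expresses this by a martingale inequality. For one explicit family the inequality holds exactly when two matrices commute (Theorem 3).

Theorem 4 settles the infinite-dimensional problem in two situations: when the closed affine hulls of the domains have finite codimension and the domains are open in them, and when $E$ is separable and one of the codimensions is infinite. We do not classify the remaining infinite-dimensional pairs. Section 5 shows that a further obstruction appears among them.

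Throughout, *closed* means proper and lower semicontinuous, $\psi_D$ is the indicator of $D$, and $|\cdot|$ is the norm. We write $P$ and $Q$ for the closed affine hulls of $\operatorname{dom}f$ and $\operatorname{dom}g$, and $L$ and $M$ for the parallel subspaces. Their codimensions are

$$r=\dim L^\perp,\qquad s=\dim M^\perp .$$

"By symmetry" refers to exchanging $(E,f)$ and $(E^*,g)$.

Given $x_0\in\operatorname{dom}f$ and $y_0\in\operatorname{dom}g$, we may replace the pair by

$$f(x+x_0)-\langle x,y_0\rangle,\qquad g(y+y_0)-\langle x_0,y+y_0\rangle .$$

All conditions considered below are invariant under this change. In the general arguments we therefore take $x_0=0$ and $y_0=0$, and say that the pair is *normalized* at these points. Then $P=L$, $Q=M$, $f^*\ge-f(0)$ and $g^*\ge -g(0)$. Moreover, $f^*$ is constant along $L^\perp$ and $g^*$ is constant along $M^\perp$. Note that (1.1) means $g^*\le f$, or equivalently $f^*\le g$.

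## 2. Compatible Families and Obstructed Pairs

To nonempty sets $T\subset E^*\times R$ and $S\subset E\times R$ we associate

$$A_T(x)=\sup_{(w,\beta)\in T}[\langle x,w\rangle-\beta],\qquad B_S(y)=\sup_{(z,\alpha)\in S}[\langle z,y\rangle-\alpha].$$

The families $S$ and $T$ are *compatible* if $\langle z,w\rangle\le\alpha+\beta$ for all $(z,\alpha)\in S$ and $(w,\beta)\in T$. A family is *bounded* if its first coordinates are bounded and its second coordinates are bounded below. For a normalized Young pair, the families

$$T_\nu^0=\{(w,f^*(w)):w\in\operatorname{dom}f^*,\ |w|\le\nu\},\qquad S_\nu^0=\{(z,g^*(z)):z\in\operatorname{dom}g^*,\ |z|\le\nu\}$$

are bounded, and $A_{T^0_\nu}\uparrow f$, $B_{S^0_\nu}\uparrow g$. They need not be compatible. Adding a vector to a family will mean adding it to all first coordinates.

**Lemma 1.** *Suppose that $(f,g)$ is a Young pair and $S,T$ are compatible. Then there is a closed convex $F$ with*

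$$A_T\le F\le\max(A_T,f),\qquad B_S\le F^*\le\max(B_S,g).$$

*Hence $(f,g)$ is a limit pair if there are compatible $S_\nu,T_\nu$ with $A_{T_\nu}\to f$ and $B_{S_\nu}\to g$ pointwise.*

*Proof.* Put $h=\max(B_S,g)$ and $F=\max(A_T,h^*)$. Since $h^*\le g^*\le f$, the bounds on $F$ hold. Also $F^*\le h^{**}\le h$. For $(z,\alpha)\in S$ we have $A_T(z)\le\alpha$ and $h^*(z)\le B_S^*(z)\le\alpha$, so $F(z)\le\alpha$. Thus $F$ is proper and $F^*\ge B_S$. ∎

We call a pair *obstructed* if one of the following holds:

- **(α)** $r=s=1$ and $M^\perp\not\subset L$;
- **(β)** $r=0<s<\infty$ and $\operatorname{dom}f^*$ lies in no closed hyperplane;
- **(γ)** $s=0<r<\infty$ and $\operatorname{dom}g^*$ lies in no closed hyperplane.

In a Euclidean space, (α) says that $P$ and $Q$ are hyperplanes whose normals are not orthogonal. The next lemma shows that, for $1\le r,s<\infty$, this is the only impediment to arranging divergence off $P$ and $Q$.

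**Lemma 2.** *Suppose that $(f,g)$ is a normalized Young pair, $1\le r,s<\infty$, and (α) fails. If there are compatible bounded families $S_\nu,T_\nu$ with $A_{T_\nu}\to f$ on $L$ and $B_{S_\nu}\to g$ on $M$, then $(f,g)$ is a limit pair.*

*Proof.* We first construct invertible operators $U(t)$, for large $t$, such that $U(t)$ fixes $L$ pointwise, $U(t)^{-*}$ fixes $M$ pointwise, and

$$\liminf_{t\to\infty}\frac{|U(t)x|}{t}>0\quad(x\notin L),\qquad\liminf_{t\to\infty}\frac{|U(t)^{-*}y|}{t}>0\quad(y\notin M). \tag{2.1}$$

Here $U^{-*}$ denotes the adjoint of the inverse.

By symmetry assume $r\ge s$. Take bases $u_1,\dots,u_s$ of $M^\perp$ and $\varphi_1,\dots,\varphi_r$ of $L^\perp$, and put

$$u(t)=\sum_j t^{j-1}u_j,\qquad \chi(t)=\sum_i t^{i-1}\varphi_i .$$

There is a nonzero polynomial $\theta(t)$ with values in $L^\perp$ such that $\langle u(t),\theta(t)\rangle\equiv0$. If $\langle u,\varphi_1\rangle\equiv0$, take $\theta=\varphi_1$. Otherwise $r\ge2$, because (α) fails, and we take $\theta=\langle u,\varphi_2\rangle\varphi_1-\langle u,\varphi_1\rangle\varphi_2$.

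Let $\varphi=\chi+t^{r+s}\theta$. Then $D=1+t\langle u,\varphi\rangle$ is a nonzero polynomial of degree less than $r+s$. Define

$$U(t)x=x+t\langle x,\varphi\rangle u,\qquad\text{so that}\qquad U(t)^{-*}y=y-\frac{t\langle u,y\rangle}{D}\,\varphi .$$

For $x\notin L$ the polynomial $\langle x,\varphi\rangle$ is nonzero, since its terms of degree less than $r$ form $\langle x,\chi\rangle$. For $y\notin M$ the polynomial $\langle u,y\rangle$ is nonzero. Also $|u|$ and $|\varphi|/|D|$ stay away from $0$ as $t\to\infty$. This proves (2.1).

Now adjoin to $S_\nu$ all $(z,\gamma_\nu)$ with $|z|\le1$, and to $T_\nu$ all $(w,\gamma_\nu)$ with $|w|\le 1$. By boundedness, compatibility persists when $\gamma_\nu\ge\nu$ is large enough. With $U_\nu=U(\gamma_\nu^2)$, apply $U_\nu^{-1}$ to the first coordinates of $S_\nu$ and $U_\nu^*$ to those of $T_\nu$. The resulting families are compatible, and their associated functions are

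$$\max\{A_{T_\nu}(U_\nu x),\,|U_\nu x|-\gamma_\nu\},\qquad\max\{B_{S_\nu}(U_\nu^{-*}y),\,|U_\nu^{-*}y|-\gamma_\nu\}.$$

These converge to $f$ on $L$ and to $g$ on $M$. By (2.1) they tend to $+\infty$ elsewhere. Lemma 1 applies. ∎

**Lemma 3.** *A Young pair is a limit pair if $\operatorname{dom}f^*$ or $\operatorname{dom}g^*$ lies in a closed hyperplane.*

*Proof.* By symmetry and normalization, $\operatorname{dom}g\subset\operatorname{dom}f^*\subset u^\perp$ for some $u\neq0$. Choose $\varphi$ with $\langle u,\varphi\rangle=1$, and put

$$T_\nu=T_\nu^0-\varphi/\nu,\qquad S_\nu=(S_\nu^0+R_\nu u)\cup\{(-\nu u,\,f(0)+1)\}.$$

For $w\in\operatorname{dom}f^*$ we have $\langle u,w-\varphi/\nu\rangle=-1/\nu$ and $f^*(w)\ge-f(0)$. Hence the families are compatible for large $R_\nu\ge\nu$. Clearly $A_{T_\nu}\to f$. On $u^\perp$ we have $B_{S_\nu}\to\max(g,-f(0)-1)=g$, and off $u^\perp$ we have $B_{S_\nu}\to+\infty$. ∎

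**Lemma 4.** *Suppose that $\operatorname{dom}f$ and $\operatorname{dom}g$ have interior points relative to $P$ and $Q$. If $(f,g)$ is obstructed, it is not a limit pair.*

*Proof.* Suppose it is a limit pair, and normalize at relative interior points. The closed convex sets

$$\{x\in L:f_\nu(x)\le k\text{ for all }\nu\ge k\}$$

increase with $k$ and cover $\operatorname{dom}f$. By Baire's theorem and convexity, one of them is a neighborhood of $0$ in $L$. The same argument applies to $f_\nu^*$ on $M$. So there are $\delta,C>0$ such that, for large $\nu$,

$$f_\nu(x)\le C\quad(x\in L,\ |x|\le\delta),\qquad f_\nu(x)\ge\delta\operatorname{dist}(x,M^\perp)-C\quad(x\in E). \tag{2.2}$$

Suppose (α) holds. Choose $u\in M^\perp$ and $\varphi\in L^\perp$ with $\langle u,\varphi\rangle=1$. After decreasing $\delta$, we have $f_\nu(v+tu)\ge\delta|v|-C$ for all $v\in L$ and real $t$.

Since $\varphi\notin M$, we have $f_\nu^*(\varphi)\to\infty$. So for large $\nu$ there are $v,t$ with $f_\nu(v+tu)<t-C-\delta^2$, and consequently $t>\delta(\delta+|v|)$. Put $\lambda=\delta/(\delta+|v|)$. Combine $v+tu$ and $-\delta v/|v|$ with weights $\lambda$ and $1-\lambda$, omitting the second point if $v=0$. This gives

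$$f_\nu(\lambda tu)\le\lambda t+C .$$

As $\lambda t>\delta^2$, convexity yields $f_\nu(\delta^2u)\le\delta^2+C$. This is impossible, because $u\notin L$.

Suppose (β) holds. The image of $\operatorname{dom}f^*$ in the finite-dimensional space $E^*/M$ has nonempty interior. Choose $y\notin M$ whose class lies in that interior. For each $k$ we have $f_\nu^*(y/k)\to\infty$, so there are increasing indices $\nu_k$ and points $x_k$ with

$$\delta\operatorname{dist}(x_k,M^\perp)-C\le f_{\nu_k}(x_k)\le\langle x_k,y\rangle/k-k .$$

Thus $\langle x_k,y\rangle\to\infty$ and $\operatorname{dist}(x_k,M^\perp)=o(|x_k|)$. Along a subsequence, $e_k=x_k/|x_k|$ converges in norm to a unit vector $u\in M^\perp$ with $\langle u,y\rangle\ge0$.

Fix $t>0$. For large $k$, convexity gives $f_{\nu_k}(te_k)\le C+t|y|/k$, and (2.2) with $L=E$ gives $f_{\nu_k}(t(u-e_k))\le C$. Taking midpoints, we get $f(tu/2)\le C$ for all $t>0$. Hence $\langle u,\cdot\rangle\le0$ on $\operatorname{dom}f^*$. The choice of $y$ then forces $\langle u,y\rangle<0$, a contradiction. Case (γ) follows by symmetry. ∎

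## 3. Limit Pairs in Finite Dimension

In this section $E$ is finite-dimensional, and $\tau$-convergence is epi-convergence. We use two facts about closed convex functions.

- If $\operatorname{int}\operatorname{dom}h\ne\varnothing$, then $h_\nu\to h$ pointwise implies $\tau$-convergence, and $\tau$-convergence implies pointwise convergence on $\operatorname{int}\operatorname{dom}h$ [8, Theorem 7.17].
- $h_\nu$ $\tau$-converges to $h$ if and only if $h_\nu^*$ $\tau$-converges to $h^*$ [8, Theorem 11.34].

A Young pair is *locked* if

$$M^\perp\subset L,\qquad\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}g^*\ne\varnothing,\qquad\operatorname{dom}g\cap\operatorname{int}\operatorname{dom}f^*\neq\varnothing .$$

Two finitely valued random vectors on a common probability space, $Z$ in $E$ and $W$ in $E^*$, are *admissible* if

$$\mathbb E[Z\mid W]\in P\quad\text{and}\quad\mathbb E[W\mid Z]\in Q\qquad\text{almost surely.}$$

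The pair $(f,g)$ satisfies the *martingale inequality* if

$$\mathbb E\langle Z,W\rangle\le\mathbb E\,g^*(Z)+\mathbb E\,f^*(W)\qquad\text{for all admissible }Z,W. \tag{3.1}$$

A Young pair with $r=s=0$ is always locked. For such a pair (3.1) says $g^*\ge f$, and hence $g=f^*$.

**Theorem 1.** *Suppose that $E$ is finite-dimensional and $(f,g)$ is a locked Young pair. The following are equivalent:*

(i) *there are closed convex $f_\nu$ with $f_\nu\to f$ on $P$ and $f_\nu^*\to g$ on $Q$;*

(ii) *the martingale inequality holds;*

(iii) *there is a closed convex $F$ with $F=f$ on $P$ and $F^*=g$ on $Q$.*

*Proof.* Normalize so that $0$ is interior to both $\operatorname{dom}g^*$ and $\operatorname{dom}f^*$. Since $M^\perp\subset L$,

$$\langle u,\varphi\rangle=0\qquad(u\in M^\perp,\ \varphi\in L^\perp). \tag{3.2}$$

That (iii) implies (i) is clear.

*(i) implies (ii).* The functions $h_\nu=f_\nu+\psi_L$ are closed for large $\nu$. They $\tau$-converge to $f$, by the first fact above applied in $L$. Hence $h_\nu^*\to f^*$ on $\operatorname{int}\operatorname{dom}f^*$.

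Now $h_\nu^*$ is the closure of $w\mapsto\inf_{\varphi\in L^\perp}f_\nu^*(w+\varphi)$ [11, Theorem 16.4], and it agrees with this function on $\operatorname{int}\operatorname{dom}h_\nu^*$. Each $w\in\operatorname{int}\operatorname{dom}f^*$ eventually belongs to the latter set, by convergence at the vertices of a small simplex around $w$. Thus there are $\varphi_\nu(w)\in L^\perp$ with

$$f_\nu^*(w+\varphi_\nu(w))\to f^*(w).$$

By symmetry, for $z\in\operatorname{int}\operatorname{dom}g^*$ there are $u_\nu(z)\in M^\perp$ with $f_\nu(z+u_\nu(z))\to g^*(z)$.

Let $Z,W$ be admissible, with values in these interiors. By conditioning, $\mathbb E\langle u_\nu(Z),W\rangle=0$ and $\mathbb E\langle Z,\varphi_\nu(W)\rangle=0$. Together with (3.2), this gives

$$\begin{aligned}\mathbb E\langle Z,W\rangle&=\mathbb E\langle Z+u_\nu(Z),\,W+\varphi_\nu(W)\rangle\\&\le\mathbb Ef_\nu(Z+u_\nu(Z))+\mathbb Ef_\nu^*(W+\varphi_\nu(W)).\end{aligned}$$

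In the limit we obtain (3.1). For general $Z,W$ with values in the domains, apply this to $\lambda Z,\lambda W$, use convexity, and let $\lambda\uparrow1$. In all other cases the right side of (3.1) is infinite.

*(ii) implies (iii).* Put $c(z,w)=g^*(z)+f^*(w)-\langle z,w\rangle$. Consider the linear system

$$\langle u(z),w\rangle+\langle z,\varphi(w)\rangle\le c(z,w)\qquad(z\in\operatorname{dom}g^*,\ w\in\operatorname{dom}f^*) \tag{3.3}$$

in the unknowns $u(z)\in M^\perp$ and $\varphi(w)\in L^\perp$.

Suppose its restriction to a finite product $X\times Y$ has no solution. By Farkas' lemma there is a probability $\pi$ on $X\times Y$ under which $c$ has negative mean, while the left side has mean zero for every choice of the unknowns. The second property says that $\sum_w\pi(z,w)w\in M$ for each $z$ and $\sum_z\pi(z,w)z\in L$ for each $w$. So $\pi$ is the law of an admissible pair that violates (3.1). Hence every finite subsystem is solvable.

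To pass to the whole system we need bounds. Choose $\pm e_i\in\operatorname{dom}g^*$ and $\pm d_j\in\operatorname{dom}f^*$ such that the $e_i$ represent a basis of $E/L$ and the $d_j$ a basis of $E^*/M$. Consider only sets $X,Y$ containing these points.

If $\Lambda:E\to M^\perp$ is linear and vanishes on $L$, then replacing $u(z)$ by $u(z)+\Lambda z$ and $\varphi(w)$ by $\varphi(w)-\Lambda^*w$ preserves (3.3). We may therefore arrange that $u(e_i)=0$ for all $i$. Adding the inequalities for $(e_i,w)$ and $(-e_i,w)$ gives

$$\langle u(-e_i),w\rangle\le c(e_i,w)+c(-e_i,w).$$

Taking $w=\pm d_j$ bounds $u(-e_i)$. The inequalities for $(\pm e_i,w)$ then bound $\varphi(w)$, and those for $(z,\pm d_j)$ bound $u(z)$. These bounds depend on $w$ or $z$, but not on $X,Y$. By Tychonoff's theorem, (3.3) has a solution.

By (3.2), the families

$$S=\{(z+u(z),g^*(z))\},\qquad T=\{(w+\varphi(w),f^*(w))\}$$

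are compatible. Since $A_T=f$ on $L$ and $B_S=g$ on $M$, Lemma 1 supplies $F$. ∎

Obtaining martingales by separation is an idea familiar from Strassen [12]. Condition (iii) prescribes a section and a projection of one convex function. It is an isometric relative of the diagram completion problem for Banach spaces that is measured by $\operatorname{Ext}^2$; see [13].

**Theorem 2.** *Suppose that $E$ is finite-dimensional. A pair $(f,g)$ of closed convex functions is a limit pair if and only if*

(i) *it is a Young pair,*

(ii) *it is not obstructed, and*

(iii) *if it is locked, it satisfies the martingale inequality.*

*Proof.* Necessity follows from (1.1), Lemma 4 and Theorem 1.

For sufficiency, normalize at relative interior points. By Lemma 3 we may assume that $\operatorname{dom}f^*$ and $\operatorname{dom}g^*$ have interior points. By (ii), either $r=s=0$ or $r,s\ge1$. In the first case $g=f^*$, and a constant sequence will do. In the second case it suffices to find the families required by Lemma 2. There are three possibilities.

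*The pair is locked.* Take $F$ from Theorem 1. Let $S_\nu$ and $T_\nu$ be the parts of the graphs of $F$ and $F^*$ lying over the balls of radius $\nu$. They are bounded and compatible, and $A_{T_\nu}\uparrow F$, $B_{S_\nu}\uparrow F^*$.

*$M^\perp\not\subset L$.* Choose $u\in M^\perp$ and $\varphi\in L^\perp$ with $\langle u,\varphi\rangle=1$. Put

$$S_\nu=S_\nu^0+R_\nu u,\qquad T_\nu=T_\nu^0-R_\nu\varphi .$$

The associated functions are unchanged on $M$ and $L$. For fixed $\nu$ the pairings are $-R_\nu^2+O(R_\nu)$, so the families are compatible for large $R_\nu$.

*One of the two intersections in the definition of locking is empty.* By symmetry, suppose that $\operatorname{dom}g$ misses $\operatorname{int}\operatorname{dom}f^*$. Then so does $M$. Indeed, if $w\in M$ were interior to $\operatorname{dom}f^*$, then $-\varepsilon w\in\operatorname{dom}g\subset\operatorname{dom}f^*$ for small $\varepsilon>0$, and $0$ would be interior as well.

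By separation there is a nonzero $u\in M^\perp$ with $\langle u,\cdot\rangle\le0$ on $\operatorname{dom}f^*$. Choose $\varphi\in E^*$ with $\langle u,\varphi\rangle=1$, and put

$$S_\nu=S_\nu^0+R_\nu u,\qquad T_\nu=T_\nu^0-\varphi/\nu .$$

Since $\langle u,w-\varphi/\nu\rangle\le-1/\nu$ on $\operatorname{dom}f^*$, these families are compatible for large $R_\nu$. They have the required limits. ∎

**Corollary 2A.** *Suppose that $E$ is finite-dimensional, $P=L$ is a subspace other than $\{0\}$ and $E$, and $Q=L^\perp$. If $f$ and $g$ are inf-compact, then $(f,g)$ is a limit pair if and only if $\inf f+\inf g=0$.*

*Proof.* Here (1.1) means $\inf f+\inf g\ge0$. Under this condition the pair is unobstructed. It is also locked, since inf-compactness puts $0$ in the interiors of $\operatorname{dom}f^*$ and $\operatorname{dom}g^*$, and these sets are invariant along $Q$ and $P$ respectively.

For admissible $Z,W$, split $Z$ into components along $L$ and a complement. Conditioning the two terms on $Z$ and on $W$, respectively, gives $\mathbb E\langle Z,W\rangle=0$. By Jensen's inequality the right side of (3.1) is at least $-\inf g-\inf f$, with equality for $Z=0$, $W=0$. ∎

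In this corollary constant random vectors decide the matter. In general they do not. Let $H,G$ be symmetric $d\times d$ matrices of operator norm at most $1/4$. On $R^d\times R\times R$ define

$$\begin{aligned}f(\xi,a,b)&=\tfrac12|\xi|^2+\bigl|a+\tfrac12\langle H\xi,\xi\rangle\bigr|+\psi_{\{0\}}(b),\\ g(\eta,a,b)&=\tfrac12|\eta|^2+\bigl|b+\tfrac12\langle G\eta,\eta\rangle\bigr|+\psi_{\{0\}}(a).\end{aligned} \tag{3.4}$$

On its domain each function is the maximum of two convex functions, and (1.1) is evident.

**Theorem 3.** *The pair (3.4) is a limit pair if and only if $HG=GH$. However, if $|HG-GH|\le1/(5k^2)$, then (3.1) holds for all admissible $Z,W$ that take at most $k$ values each.*

*Proof.* Direct calculation shows that the domains of $g^*$ and $f^*$ consist of the points

$$z=((I+bG)v,\,a_1,\,b),\quad |b|\le1,\qquad w=((I+aH)v',\,a,\,b_1),\quad|a|\le1,$$

where $v,v',a_1,b_1$ are arbitrary, and that

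$$g^*(z)=\tfrac12\langle(I+bG)v,v\rangle,\qquad f^*(w)=\tfrac12\langle(I+aH)v',v'\rangle .$$

The pair is therefore locked and unobstructed.

Parametrize $Z$ and $W$ in this way. Admissibility means $\mathbb E[a\mid Z]=0$ and $\mathbb E[b\mid W]=0$. Write $(I+aH)(I+bG)=V+abJ$, where

$$V=I+aH+bG+\tfrac12ab(HG+GH),\qquad J=\tfrac12(HG-GH).$$

Then $\frac7{16}I\le V\le\frac{25}{16}I$. The product of $a$ with any function of $Z$ has mean zero, and so has the product of $b$ with any function of $W$. It follows that

$$\mathbb E\bigl[g^*(Z)+f^*(W)-\langle Z,W\rangle\bigr]=\mathbb E\bigl[\tfrac12\langle V(v-v'),v-v'\rangle-ab\langle v',Jv\rangle\bigr]. \tag{3.5}$$

If $J=0$ this is nonnegative, and Theorem 2 shows that we have a limit pair.

If $J\ne0$, choose orthonormal $e_1,e_2$ with $\langle e_1,Je_2\rangle>0$. Put $v_j=\cos(2\pi j/m)e_1+\sin(2\pi j/m)e_2$ for $j$ modulo $m$. Let $j$ be uniform, let $a,b$ be independent uniform signs, independent of $j$, and let $a_1=b_1=0$. Set $v'=v_j$. Set $v=v_{j+1}$ if $a=b=1$, and $v=v_j$ otherwise. (The cyclic shift resembles that in the chained Bell inequalities [14].)

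Then $a$ is independent of $(v,b)$, and $b$ is independent of $(v',a)$, so $Z,W$ are admissible. The quantity (3.5) is at most

$$\tfrac14\bigl[4\sin^2(\pi/m)-\sin(2\pi/m)\langle e_1,Je_2\rangle\bigr],$$

which is negative for large $m$. So we do not have a limit pair.

Finally, suppose that $Z,W$ take at most $k$ values each. Join the at most $2k$ values of $v$ and $v'$ by a spanning tree of minimal Euclidean length. Since $J$ is antisymmetric, there is a function $\rho$ on the vertices with $\rho(q)-\rho(p)=\langle p,Jq\rangle$ on every edge $pq$.

Let $v'=p_0,\dots,p_m=v$ be a path in the tree. Then $m<2k$, and by minimality each of its edges has length at most $|v-v'|$. Therefore

$$|\rho(v)-\rho(v')-\langle v',Jv\rangle|=\Bigl|\sum_{i=1}^m\langle p_{i-1}-p_0,\,J(p_i-p_{i-1})\rangle\Bigr|\le2k^2|J|\,|v-v'|^2 .$$

By admissibility, $\mathbb E[ab(\rho(v)-\rho(v'))]=0$. Hence (3.5) is at least $(\frac7{32}-2k^2|J|)\,\mathbb E|v-v'|^2$, which is nonnegative when $|J|\le1/(10k^2)$. ∎

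**Corollary 3A.** *For every $k$ there is a locked, unobstructed Young pair on $R^4$ that satisfies (3.1) for all admissible vectors with at most $k$ values each, but is not a limit pair.*

*Proof.* Take $d=2$ and sufficiently small noncommuting $H,G$. ∎

## 4. Limit Pairs in Infinite Dimension

In infinite dimension, weakly null sequences provide perturbations that are invisible at each fixed point but have a large mutual pairing. They remove the martingale condition.

**Theorem 4.** *Suppose that $E$ is reflexive and infinite-dimensional, and $(f,g)$ is a Young pair.*

(i) *If $r,s<\infty$ and the domains of $f$ and $g$ are open relative to $P$ and $Q$, then $(f,g)$ is a limit pair if and only if it is not obstructed.*

(ii) *If $E$ is separable and $r$ or $s$ is infinite, then $(f,g)$ is a limit pair.*

*Proof.* (i) Necessity is Lemma 4. For sufficiency, normalize. By Lemma 3 we may assume that $r=s=0$ or $r,s\ge1$.

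Take a weakly null sequence of unit vectors $u_\nu$, and norming functionals for them. Pass to a subsequence along which the functionals converge weakly, subtract the limit, and rescale. This gives a weakly null sequence $\varphi_\nu$ with $\langle u_\nu,\varphi_\nu\rangle=1$ and, after discarding finitely many terms, $|\varphi_\nu|\le3$.

Let $Y$ consist of those $w\in\operatorname{dom}f^*$ whose norm equals that of their restriction to $L$. By the Hahn–Banach theorem and the invariance of $f^*$ along $L^\perp$,

$$f(x)=\sup_{w\in Y}[\langle x,w\rangle-f^*(w)]\qquad(x\in L).$$

Define $X\subset\operatorname{dom}g^*$ symmetrically. Choose $\kappa>0$ with $1+4\kappa-\kappa^2\le-f(0)-g(0)$; the right side is nonpositive by (1.1). Put

$$\begin{aligned}T_\nu&=\{(w-\kappa(1+|w|)\varphi_\nu,\ f^*(w)):w\in Y,\ |w|\le\nu\},\\ S_\nu&=\{(z+\kappa(1+|z|)u_\nu,\ g^*(z)):z\in X,\ |z|\le\nu\}.\end{aligned}$$

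These families are bounded. They are compatible, because the pairing of two first coordinates is at most

$$(1+|z|)(1+|w|)(1+4\kappa-\kappa^2)\le-f(0)-g(0)\le g^*(z)+f^*(w).$$

Let $x\in L$ and $\varepsilon_\nu=\kappa|\langle x,\varphi_\nu\rangle|$, so that $\varepsilon_\nu\to0$. Fixing $w\in Y$ and then taking the supremum shows that $\liminf A_{T_\nu}(x)\ge f(x)$. By the definition of $Y$,

$$A_{T_\nu}(x)\le\varepsilon_\nu+\sup\{f(x+v):v\in L,\ |v|\le\varepsilon_\nu\}.$$

A closed convex function on the Banach space $L$ is continuous on the interior of its domain. Since $\operatorname{dom}f$ is open in $L$, we conclude that $A_{T_\nu}\to f$ on $L$. Likewise $B_{S_\nu}\to g$ on $M$. Apply Lemma 1 if $r=s=0$, and Lemma 2 otherwise.

(ii) By symmetry let $s=\infty$, and normalize. Since $E^*$ is separable, $f=\sup_j[\langle\cdot,w_j\rangle-f^*(w_j)]$ for some sequence $w_j$ in $\operatorname{dom}f^*$. Choose inductively $w_{\nu j}$, for $j\le\nu$, with $|w_{\nu j}-w_j|\le1/\nu$ and with the whole collection linearly independent modulo $M$. Put

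$$f_\nu=\max\Bigl\{g^*,\ \max_{j\le\nu}\,[\langle\cdot,w_{\nu j}\rangle-f^*(w_j)]\Bigr\}.$$

Then $f_\nu\to f$ pointwise, and $f_\nu^*\le g$.

For each $\nu$ there is $u\in M^\perp$ with $\langle u,w_{\nu j}\rangle=-1$ for all $j\le\nu$. For $z\in\operatorname{dom}g^*$ and large $t$ we have $f_\nu(z+tu)=g^*(z)$. Hence $f_\nu^*=g$ on $M$.

A point $y\notin M$ belongs to $M+\operatorname{span}\{w_{\nu j}:j\le\nu\}$ for at most one $\nu$. For every other $\nu$, some $u$ annihilates this closed subspace but not $y$. Then $f_\nu$ is constant along $u$, and $f_\nu^*(y)=+\infty$. ∎

**Corollary 4A.** *Suppose that $E$ is reflexive and $f,g$ are finite-valued closed convex functions. If $\dim E<\infty$, then $(f,g)$ is a limit pair if and only if $g=f^*$. If $\dim E=\infty$, then it is a limit pair if and only if $g\ge f^*$.*

*Proof.* Apply Theorems 2 and 4(i) with $r=s=0$. ∎

## 5. Indicator Functions and Support Functions

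Openness of the domains is essential in Theorem 4(i). When a domain with interior points is closed, convergence on its boundary restores some of the finite-dimensional rigidity.

**Theorem 5.** *Suppose that $E$ is reflexive, $f_\nu$ and $f$ are closed convex functions, $f_\nu\to f$ pointwise, and $K=\operatorname{dom}f$ is closed with nonempty interior. If, along a subsequence of indices, $x_\mu\to x$ weakly and $f_\mu(x_\mu)$ is bounded above, then $x\in K$.*

*Proof.* Assume $0\in\operatorname{int}K$, and let $m$ be the Minkowski functional of $K$, which is Lipschitz. Suppose that $m(x)>1$.

If $a\in\partial K$ is sufficiently near $x/m(x)$, then every $n\in\partial m(a)$ satisfies $\langle a,n\rangle=1<\langle x,n\rangle$. By Baire's theorem, this part of $\partial K$ contains a nonempty relatively open set $O$ on which $f_\nu\le k$ for all $\nu\ge k$, for some $k$.

A continuous convex function on a reflexive space is Fréchet differentiable on a dense set [15]. By homogeneity, $m$ is Fréchet differentiable at some $a\in O$. The $x_\mu$ are bounded, and $\langle a-x_\mu,m'(a)\rangle$ has a negative limit. Hence there is $c>0$ such that

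$$m(a+\lambda(a-x_\mu))\le1-c\lambda$$

for all small $\lambda>0$ and all large $\mu$.

Fix a small $\lambda$, and then put $b=(1+\varepsilon)a$ with $\varepsilon>0$ sufficiently small. For all large $\mu$, the segment from $b$ to $b+\lambda(b-x_\mu)$ starts outside $K$, ends inside $K$, and stays so near $a$ that it meets $\partial K$ at a point $a_\mu\in O$. The point $b$ lies between $x_\mu$ and $a_\mu$, so

$$f_\mu(b)\le\max\{k,f_\mu(x_\mu)\}.$$

This contradicts $f_\mu(b)\to+\infty$. ∎

**Corollary 5A.** *Suppose that $K\subset C$ are bounded closed convex subsets of a reflexive space and $\operatorname{int}K\ne\varnothing$. Then $(\psi_K,\psi_C^*)$ is an unobstructed Young pair with $r=s=0$, but it is a limit pair only when $C=K$.*

*Proof.* The first assertion is immediate. Suppose that $f_\nu\to\psi_K$ and $f_\nu^*\to\psi_C^*$. Fix $y\in E^*$, and for large $\nu$ choose $x_\nu$ with

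$$\langle x_\nu,y\rangle-f_\nu(x_\nu)\ge f_\nu^*(y)-1/\nu .$$

Then, for every $y'\in E^*$,

$$\langle x_\nu,y'-y\rangle\le f_\nu^*(y')-f_\nu^*(y)+1/\nu. \tag{5.1}$$

Since $\psi_C^*$ is finite, the Banach–Steinhaus theorem shows that the $x_\nu$ are bounded. Consequently $f_\nu(x_\nu)$ is bounded above.

A subsequence converges weakly to a point $x$, which lies in $K$ by Theorem 5. Taking $y'=0$ in (5.1) gives $\langle x,y\rangle\ge\psi_C^*(y)$. Thus $\psi_K^*\ge\psi_C^*$, and $C=K$. ∎

## References

1. G. Salinetti and R. J.-B. Wets, On the relations between two types of convergence for convex functions, *J. Math. Anal. Appl.* **60** (1977), 211–226.
2. R. Wijsman, Convergence of sequences of convex sets, cones and functions, II, *Trans. Amer. Math. Soc.* **123** (1966), 32–45.
3. U. Mosco, On the continuity of the Young–Fenchel transform, *J. Math. Anal. Appl.* **35** (1971), 518–535.
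4. S. Dolecki, G. Salinetti, and R. J.-B. Wets, Convergence of functions: equi-semicontinuity, *Trans. Amer. Math. Soc.* **276** (1983), 409–429.
5. K. Back, Continuity of the Fenchel transform of convex functions, *Proc. Amer. Math. Soc.* **97** (1986), 661–667.
6. S. Fitzpatrick and A. S. Lewis, Weak-star convergence of convex sets, *J. Convex Anal.* **13** (2006), 711–719.
7. R. Correa, P. Pérez-Aros, and J. P. Santander, Duality for the Γ-convergence of convex functions, arXiv:2509.21863, 2025.
8. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.
9. I. Pinelis, A necessary and sufficient condition on the stability of the infimum of convex functions, *J. Convex Anal.* **26** (2019), 77–87; arXiv:1307.3806.
10. G. Dal Maso, "An Introduction to Γ-Convergence," Birkhäuser, Boston, 1993.
11. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, N.J., 1970.
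12. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36** (1965), 423–439.
13. F. Cabello Sánchez, J. M. F. Castillo, and R. García, Homological dimensions of Banach spaces, *Sb. Math.* **212** (2021), 531–550.
14. S. L. Braunstein and C. M. Caves, Wringing out better Bell inequalities, *Ann. Physics* **202** (1990), 22–56.
15. R. R. Phelps, "Convex Functions, Monotone Operators and Differentiability," 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.
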